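# Near optimal convergence rates in polynomial time for supervised tensor modeling with arbitrary predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian low rank tensor regression has in-sample predictive risk of order $1/n$, up to logarithms, with no strong convexity condition on the predictors. No algorithm is known to deliver this guarantee in polynomial time. This article supplies one when the margins of the true coefficient along a single long mode are random. Let $q$ be the length of that mode, $p$ the product of the other lengths, and $R_0$ the unknown CP/PARAFAC rank. For every design and every choice of the remaining margins, the proposed estimator has risk $(R_0q+p^2)/n$ up to logarithmic factors. This is optimal among all estimators when $p^2\le R_0q$, whereas vectorized least squares gives $pq/n$. The result covers coefficients drawn from the multiway shrinkage prior and random perturbations of fixed coefficients. For matrices of any shape with random margins in both modes, a second estimator improves the slow rate $n^{-1/2}$ of convex methods to $n^{-2/3}$, again for every design.

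*Keywords:* Arbitrary design, In-sample predictive accuracy, Multiway shrinkage prior, Parafac decomposition, Polynomial time estimation

## 1. Introduction

Tensor predictors from imaging and multichannel recordings have strongly dependent cells. Conditions such as restricted strong convexity are hard to justify for them, so guarantees that hold for every design are especially valuable.

Suzuki [16] obtained such a guarantee for Gaussian priors on the tensor margins. Guhaniyogi [5] gave one for the multiway Dirichlet generalized double Pareto (M-DGDP) prior of Guhaniyogi et al. [6], and stressed that this prior has a simple Gibbs sampler. The underlying aim is a procedure that is design-free, rate optimal and computable all at once. However, no bound on the mixing time accompanies these results. Rank-constrained least squares is also design-free and near optimal [10], but it requires non-convex optimization.

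Methods with a proven polynomial running time give up one of the other two properties. Nuclear norm penalization is optimal under restricted strong convexity [12]. Without such a condition, the available bounds for it and its weighted versions are of the slow order $n^{-1/2}$ [4, 14]. Vectorized least squares has rate $1/n$ for every design, but pays for every cell of the tensor.

There is evidence that some restriction is unavoidable. Hsieh and Kothari [7] construct quadratic systems with a planted rank one solution that low degree polynomials cannot detect until the number of equations is comparable to the number of cells. Related barriers are known in sparse regression [1, 9, 19]. In the planted constructions, the predictors are chosen nearly orthogonal to the true coefficient. A coefficient drawn from a prior is not coordinated with the design in this way. For sparse vectors, Chandrasekaran et al. [3] show that a random support makes arbitrary designs tractable. It is natural to ask whether the randomness of a multiway prior does the same for tensors, at the fast rate.

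The main contribution of this article is a positive answer when one mode is long. Only the margins along that mode need to be random, and the design may depend on all the others. To our knowledge, this is the first polynomial time estimator for scalar-on-tensor or trace regression that attains the optimal rate, up to logarithms, for every design in a regime where vectorization does not. For square matrices we do not reach the optimal rate, and prove $n^{-2/3}$ instead.

The estimator repeatedly learns a preconditioner for the short modes. The difficulty is that a preconditioner computed from the data depends on the random margin, which may then cease to be random relative to the preconditioned design. We therefore learn from responses with so much added noise that the long margin remains random throughout. This is possible because the left singular space of a wide matrix can be estimated at noise levels where the right one cannot. That phenomenon is known for white noise [2] and is used in multi-task learning [17]. We show that any design can be brought into this regime by setting aside about $p^2+R_0q$ linear combinations of the responses at each step. We also borrow preconditioning from sparse regression [8, 9] and the splitting of a Gaussian observation by added noise [11].

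## 2. Problem setting

### 2.1. Notations and definitions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of an array or linear map. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Projectors are orthogonal, and $C$ denotes an absolute constant.

A *design* is a linear map $\mathcal A(B)=(\langle A_i,B\rangle)_{i\le n}$ on $\mathbb R^{p\times q}$, with adjoint $\mathcal A^*(x)=\sum_i x_iA_i$. Put
$$S(\mathcal A)=\sum_iA_iA_i^\top,\qquad S'(\mathcal A)=\sum_iA_i^\top A_i .$$
Then $\operatorname{tr}S(\mathcal A)=|\mathcal A|^2$, and $S(Q\mathcal A)\preceq S(\mathcal A)$ for every projector $Q$ on $\mathbb R^n$. Applying $\mathcal A$ to outer products of columns of matrices $L$ and $K$ gives
$$\sum_i|L^\top A_iK|^2\le\|\mathcal A\|^2|L|^2|K|^2,\qquad\text{and hence}\qquad \|S'(\mathcal A)\|\le p\|\mathcal A\|^2. \tag{1}$$

### 2.2. Tensor regression

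The responses follow
$$y_i=\langle X_i,B^0\rangle+\epsilon_i,\qquad B^0=\sum_{r=1}^{R_0}\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)},$$
with fixed $X_i\in\mathbb R^{p_1\times\cdots\times p_D}$ and independent $\mathcal N(0,1)$ errors. As in [5], we normalize $|X_i|\le1$ and use the loss
$$\|B-B^0\|_n^2=\frac1n\sum_{i=1}^n\langle X_i,B-B^0\rangle^2 .$$

Set $q=p_D$ and $p=p_1\cdots p_{D-1}$, and unfold all tensors into $p\times q$ matrices. Then $B^0=UV^\top$ with $U\in\mathbb R^{p\times R_0}$ and $V\in\mathbb R^{q\times R_0}$. The columns of $V$ are the margins $\beta_D^{(r)}$, up to scale factors absorbed in $U$. Let $\mathcal X$ be the design given by the $X_i$, and let $\theta=\mathcal X(B^0)$.

**Assumption A.** The matrix $U$ is fixed, with $|U|\le M$ for some $M\ge1$. Further, $V=V_0+\Xi$, where $V_0$ is fixed and the entries of $\Xi$ are i.i.d. standard normal or i.i.d. standard Laplace, independent of the errors.

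Write $H_0=\max(R_0q,|V_0|^2)$. The predictors may depend on $U$ and $V_0$ in any way.

**Example 1 (multiway shrinkage prior).** Draw $B^0$ from the M-DGDP prior. Given the hyperparameters $(\phi_r,\tau,\lambda_{jr})$, the margin $\beta_D^{(r)}$ equals $(\phi_r\tau)^{1/2}/\lambda_{Dr}$ times a standard Laplace vector [6]. Conditionally on these hyperparameters and the other margins, Assumption A holds with $H_0=R_0q$ for any $M\ge\max(1,|U|)$. The same is true for Gaussian margins.

**Example 2 (perturbed coefficients).** In a channel-by-time recording, let the channel loadings be arbitrary. Let the temporal margins be arbitrary vectors with entries in $[-1,1]$, perturbed by $\mathcal N(0,\delta^2)$ noise with $\delta\le1$. Then $H_0\le R_0q/\delta^2$.

### 2.3. Construction of the estimator

Suppose for now that $M$ and a number $H\ge H_0$ are known. Define
$$\ell=\lceil10\ln(3npqHM)\rceil,\quad \kappa=\frac1{1300},\quad \sigma^2=\frac{\ell^3}H,\quad s_*=\frac{8H}\ell,\quad m=\lceil\kappa^{-4}(\ell^9H+\ell^{20}p^2)\rceil. \tag{2}$$

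*Copies.* From $x\sim\mathcal N(\theta,aI)$ and independent standard normal vectors $\zeta_1,\dots,\zeta_k$, one obtains $k$ independent $\mathcal N(\theta,kaI)$ vectors $x+(ka)^{1/2}(\zeta_j-\bar\zeta)$. Split $y$ in this way into $y'$ and $y''$, each of variance 2. Split $y'$ further into $4\ell^2$ copies of variance $8\ell^2=\sigma^2s_*$.

*State.* The algorithm maintains a projector $P$ on $\mathbb R^n$, an invertible $p\times p$ matrix $\Gamma$, and a scale $s\ge s_*$. Initially $P=I$, $\Gamma=MI$ and $s=2^\ell s_*$. The working design and the (unknown) working margin are
$$\mathcal A(B)=s^{-1/2}P\mathcal X(\Gamma B),\qquad \tilde U=\Gamma^{-1}U,$$
so that $\mathcal A(\tilde UV^\top)=s^{-1/2}P\theta$. Three operations are used.

- A *reading* takes an unused copy, multiplies it by $s^{-1/2}P$, and adds independent noise to bring the covariance up to $\sigma^2I$. The result is $z=\mathcal A(\tilde UV^\top)+\sigma g$, where $g$ is standard normal and independent of $V$ and all earlier readings.
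- The *fit* of a reading $z$ is $z$ minus its Euclidean projection onto $\{x:\|\mathcal A^*(x)\|\le4\sigma\ell^{1/2}\}$. This is a nuclear norm penalized least squares fit.
- To *trim* a map $\mathcal B$ with values in the range of $P$, subtract from $P$ the projector onto the $m$ leading left singular vectors of $\mathcal B$, or onto its whole range if its rank is smaller. What remains of $\mathcal B$ has squared operator norm at most $|\mathcal B|^2/m$.

A *step* with parameter $d$ proceeds as follows.

1. Trim $\mathcal A$. Let $\Pi$ project onto $d$ leading eigenvectors of $S(\mathcal A)$. Trim the map $B\mapsto\mathcal A(\Pi B)$. Let $S=S(\mathcal A)$ after both trimmings.
2. Take three readings $z_0,z_1,z_2$, and let $f$ be the fit of $z_0$. Form $G_k=\Pi\mathcal A^*(z_k-f)$ for $k=1,2$, and $Y=G_1G_2^\top$.
3. Let $\Pi_1$ project onto $\lfloor d/2\rfloor$ leading left singular vectors of $Y$, chosen within the range of $\Pi$. Put $\Pi_0=\Pi-\Pi_1$ and replace $\Gamma$ by $\Gamma\Lambda^{-1/2}$, where
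$$\Lambda=I+4\ell^2S\Pi_0S.$$

An *epoch* performs $\ell$ steps, with $d=\lfloor p/2^j\rfloor$ for $j=0,\dots,\ell-1$, and then halves $s$. After $\ell$ epochs, $s=s_*$. Trim $\mathcal A$ once more, take a last reading, and let $f$ be its fit. Set
$$\hat\theta=(I-P)y''+s_*^{1/2}f,$$
and let $\hat B$ minimize $|\mathcal X(B)-\hat\theta|$. The tensor $\hat B$ need not have low rank.

The procedure requires $O(\ell^2)$ singular value decompositions and semidefinite programs, each of size polynomial in $npq$. As usual, we treat these as exact polynomial time operations.

### 2.4. Convergence rate analysis

The first lemma is a form of the standard slow rate inequality; see [14].

**Lemma 1.** *Let $\|S(\mathcal A)\|,\|S'(\mathcal A)\|\le v^2$ and $\ell\ge\ln(p+q)$. For any $\sigma>0$, let $z=\mathcal A(B)+\sigma g$ with $g$ standard normal. Put $\lambda=4\sigma v\ell^{1/2}$, let $r(z)$ be the projection of $z$ onto $\mathcal K=\{x:\|\mathcal A^*(x)\|\le\lambda\}$, and let $f=z-r(z)$. Then $|f|\le|z|$, and with probability at least $1-e^{-\ell}$,*
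$$|f-\mathcal A(B)|^2\le2\lambda\|B\|_*,\qquad\langle\sigma g,f-\mathcal A(B)\rangle\le2\lambda\|B\|_* .$$

To apply it at the final scale, both the working design and the working margin must stay bounded. The first requirement holds deterministically.

**Lemma 2.** *Throughout the algorithm, $S(\mathcal A)\preceq I$.*

The second requirement is the core of the argument, and it is where the randomness of $V$ is needed.

**Lemma 3.** *Under Assumption A, with probability at least $1-(H+13\ell^2)e^{-\ell}$, one has $|V|\le2\ell H^{1/2}$ and $|\tilde U|^2\le2$ throughout the algorithm.*

### 2.5. Analysis of the in-sample predictive accuracy

Expectations below are over the random margins, the errors and the randomization of the algorithm. All proofs are in the Appendix.

**Theorem 4.** *Under Assumption A, for every design with $|X_i|\le1$ and every $H\ge H_0$, the estimator of Section 2.3 satisfies*
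$$\mathrm E\|\hat B-B^0\|_n^2\le C\,\frac{\ell^{11}H+\ell^{22}p^2}{n}.$$

The signal strength $M$ enters only through a logarithm, and no eigenvalue of the design enters at all. The rank need not be known either.

**Corollary 5.** *Suppose that only $M$ and an upper bound $\bar H\ge H_0$ are known. There is a polynomial time estimator such that, under Assumption A and for every design with $|X_i|\le 1$,*
$$\mathrm E\|\hat B-B^0\|_n^2\le C\,\frac{H_0+p^2}{n}\,\ln^{22}(3npq\bar HM).$$

In Example 1 this is $(R_0q+p^2)/n$ up to logarithms. The term $R_0q/n$ is necessary for any estimator. Indeed, let $R_0\le p$ and $R_0q\le n$, let the columns of $U$ be distinct coordinate vectors, and let $V$ be standard normal. Let the predictors observe each of the $R_0q$ nonzero cells once, and set the remaining predictors to zero. The Bayes risk is then $R_0q/(2n)$. Corollary 5 is therefore optimal up to logarithms whenever $p^2\le R_0q$.

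For square matrices, the term $p^2$ is the cost of vectorization. The next result gives an improvement for every shape.

**Theorem 6.** *Let $D=2$ and $R_0\le R$, with $R$ known. Suppose that the entries of $U$ and $V$ are i.i.d. standard normal or i.i.d. standard Laplace, independent of the errors. Put $H=2R(p+q)$ and $\ell=\lceil10\ln(3npqH)\rceil$. There is a polynomial time estimator such that, for every design with $|X_i|\le1$,*
$$\mathrm E\|\hat B-B^0\|_n^2\le CR\left[\left\{\frac{\ell(p+q)}n\right\}^{2/3}+\frac{\ell(p+q)}n\right].$$

## 3. Discussion

This article shows that a design-free and near optimal rate is compatible with polynomial time computation, provided one long mode has random margins. The estimator is not the posterior mean, and nothing is claimed about the mixing of the Gibbs sampler. The constants and logarithmic powers were chosen to simplify the proofs and are too large for direct use in practice.

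The main open question is whether the term $p^2$ can be removed, which would cover square matrices. Our argument learns $U$ while revealing little about $V$. A design that observes $UV^\top+VU^\top$ on a square block cannot distinguish the two factors, so such blocks have to be set aside. Theorem 6 gives only a partial answer in that case. Higher order tensors whose modes all have the same length also remain open.

## Appendix

We use two standard Gaussian bounds. A centered Gaussian array $N$ satisfies, for $\ell\ge3$,
$$\Pr\{|N|>2\ell^{1/2}(\mathrm E|N|^2)^{1/2}\}\le e^{-\ell}. \tag{3}$$
If $\|S(\mathcal A)\|,\|S'(\mathcal A)\|\le v^2$ and $g$ is standard normal, then by [18, Theorem 4.1.1],
$$\Pr\{\|\mathcal A^*(g)\|\ge x\}\le(p+q)e^{-x^2/(2v^2)}. \tag{4}$$

**Proof of Lemma 1.** Since $0\in\mathcal K$, we have $|f|\le|z|$. By (4), with probability at least $1-e^{-\ell}$ both $\sigma g$ and $2\sigma g$ belong to $\mathcal K$. Write $\mu=\mathcal A(B)$, $r=r(z)$ and $\Delta=\mu-f=r-\sigma g$. The projection satisfies $\langle\mu-\Delta,x-r\rangle\le0$ for all $x\in\mathcal K$. The choices $x=\sigma g$ and $x=2\sigma g$ give
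$$|\Delta|^2\le\langle\mu,r-\sigma g\rangle,\qquad|\Delta|^2-\langle\Delta,\sigma g\rangle\le\langle\mu,r-2\sigma g\rangle .$$
Both right-hand sides are at most $2\lambda\|B\|_*$. □

**Proof of Lemma 2.** Initially $\|S(\mathcal A)\|\le nM^2/(2^\ell s_*)\le1$. Put $\eta=1/(2\ell)$. We show that before step $j$ of an epoch, $S(\mathcal A)\preceq I$ and at most $d=\lfloor p/2^j\rfloor$ eigenvalues exceed $\alpha=j\eta$. The eigenvalue count is vacuous for $j=0$.

Trimming only decreases $S(\mathcal A)$. Hence the matrix $S$ of the step satisfies $S\preceq I$, and $x^\top Sx\le\alpha|x|^2$ whenever $\Pi x=0$.

Take a unit vector $x$ with $\Pi_1Sx=0$. Put $a=x^\top Sx$ and $b=|\Pi_0Sx|=|\Pi Sx|$. By Cauchy–Schwarz for the form $S$,
$$a=\langle\Pi x,Sx\rangle+\langle(I-\Pi)x,Sx\rangle\le b+(\alpha a)^{1/2}\le b+(\alpha+a)/2 .$$
It follows that
$$a\le\alpha+2b\le\alpha+\eta+b^2/\eta\le(\alpha+\eta)\,x^\top\Lambda x .$$
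This holds on a subspace of codimension at most $\lfloor d/2\rfloor$. By the Courant–Fischer theorem, the updated matrix $\Lambda^{-1/2}S\Lambda^{-1/2}$ has at most $\lfloor d/2\rfloor$ eigenvalues above $\alpha+\eta$. Its norm is at most 1 because $\Lambda\succeq I$.

Since $2^\ell>p$, no eigenvalue exceeds $\ell\eta=1/2$ after $\ell$ steps. Halving $s$ then restores $S(\mathcal A)\preceq I$ for the next epoch. □

Two further lemmas are needed for Lemma 3. The first is an exponential form of Stein's integration by parts [15], obtained from a classical change of variables; compare [13].

**Lemma 7.** *Let $(V,Z)$ have a positive joint density $h$. Let $F(v,z)$ be measurable and continuously differentiable in $v$, with values in the space of $v$ and $|\nabla_vF|\le1/2$ everywhere. With probability at least $1-e^{-\ell}$,*
$$\operatorname{div}_vF(V,Z)\le\ell+\tfrac14+\ln h(V,Z)-\ln h\{V+F(V,Z),Z\}.$$

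**Proof.** For each $z$, the map $v\mapsto v+F(v,z)$ is a diffeomorphism with positive Jacobian. Therefore
$$\mathrm E\{\det(I+\nabla_vF)\,h(V+F,Z)/h(V,Z)\}=1 .$$
For $|T|\le1/2$, the power series of the logarithm gives $\ln\det(I+T)\ge\operatorname{tr}T-|T|^2$. Markov's inequality completes the proof. □

The second lemma provides the vector field to which Lemma 7 is applied.

**Lemma 8.** *Let $S=S(\mathcal A)\preceq I$ and $|\tilde U|^2\le2$. Let $\Pi$ be a projector of rank $d$ such that $B\mapsto\mathcal A(\Pi B)$ has squared operator norm at most $d/m$. Put $\gamma=p^2/m$. For fixed $f\in\mathbb R^n$ and $\tau>0$, and for $v\in\mathbb R^{q\times R_0}$, define*
$$W=\Pi S\tilde U,\qquad G=\Pi\mathcal A^*\{\mathcal A(\tilde Uv^\top)-f\},\qquad\Omega=\tau^2(\tau^2I+GG^\top)^{-1},$$
$$\rho^2=\operatorname{tr}(W^\top\Omega W),\qquad\Psi=G^\top\Omega W .$$
*Then, for all $v$,*
$$|\Omega W|\le\rho,\qquad|\Psi|\le\tau\rho,\qquad|\nabla_v\Psi|\le3\gamma^{1/2},\qquad\operatorname{div}_v\Psi\ge\rho^2-3\gamma^{1/2}\rho .$$

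**Proof.** The first two bounds follow from $\Omega^2\preceq\Omega$ and $\Omega GG^\top\Omega\preceq\tau^2\Omega$. Also $\rho^2\le|W|^2\le2$.

Put $Q=\tau^{-2}G^\top\Omega G$. Since $G$ has rank at most $d$, its singular value decomposition gives
$$0\preceq Q\preceq I,\qquad|Q|^2\le d,\qquad\|\Omega G\|\le\tau/2,\qquad|\Omega G|^2\le d\tau^2/4 .$$
The derivative of $\Psi$ with respect to $G$ in the direction $T$ is
$$\Psi'[T]=T^\top\Omega W-QT^\top\Omega W-\tau^{-2}G^\top\Omega\,T\,\Psi . \tag{5}$$
Combining the first two terms shows that $|\Psi'[T]|\le\frac32\rho|T|$.

Let $C_i=\Pi A_i$ and $D_i=A_i^\top\tilde U$. Then $G=\sum_i(\langle D_i,v\rangle-f_i)C_i$ and $\sum_i|D_i|^2=\operatorname{tr}(\tilde U^\top S\tilde U)\le2$. The map $x\mapsto\sum_ix_iC_i$ has operator norm at most $(d/m)^{1/2}$. Hence
$$|\nabla_v\Psi|\le\tfrac32\rho\,(2d/m)^{1/2}\le3\gamma^{1/2}.$$

Finally, $\operatorname{div}_v\Psi=\sum_i\langle D_i,\Psi'[C_i]\rangle$. The first term of (5) contributes $\operatorname{tr}(\tilde U^\top S\Pi\Omega W)=\rho^2$. For the other two, (1) applied to the matrices $C_i$ gives
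$$\sum_i|QC_i^\top\Omega W|^2\le\frac dm\,d\rho^2\le\gamma\rho^2,\qquad\sum_i|\tau^{-2}G^\top\Omega C_i\Psi|^2\le\frac dm\,\frac{d\rho^2}4\le\frac{\gamma\rho^2}4 .$$
By Cauchy–Schwarz, their total contribution is at most $\frac32(2\gamma)^{1/2}\rho\le3\gamma^{1/2}\rho$ in absolute value. □

**Proof of Lemma 3.** Initially $|\tilde U|^2\le1$. A step replaces $\tilde U$ by $\Lambda^{1/2}\tilde U$, and so increases $|\tilde U|^2$ by
$$4\ell^2|\Pi_0W|^2,\qquad W=\Pi S\tilde U. \tag{6}$$
There are $\ell^2$ steps. It suffices to show that (6) is at most $\ell^{-2}$ whenever $|\tilde U|^2\le2$ at the start of the step. Steps with $d=0$ leave $\tilde U$ unchanged.

Put $\gamma=p^2/m$, $\tau=\kappa\ell^{-3}H^{-1/2}$ and $t=\kappa^{-2}\ell^5$. By (2),
$$\gamma^{1/2}\le\kappa^2\ell^{-10},\qquad\ell\sigma^2\gamma^{1/2}\le\tau^2,\qquad m\tau^2\ge23\ell^3,\qquad t\tau^2H=1/\ell. \tag{7}$$

Number the readings of all steps consecutively, and write the $k$th one as $z^{(k)}=L_kV+\sigma g^{(k)}$. Since $U$ is fixed, the linear map $L_k$ is a function of the earlier readings. By Lemma 2, $|L_k|^2$ is at most the value of $|\tilde U|^2$ at that time. By (3) and a union bound over the entries of $\Xi$, outside an event of probability $(H+3\ell^2)e^{-\ell}$,
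$$|\Xi|\le\ell H^{1/2},\qquad|L_k^*g^{(k)}|\le2\ell^{1/2}|L_k|\quad\text{for all }k\le3\ell^2. \tag{8}$$
In particular, $|V|\le2\ell H^{1/2}$.

Fix a step, and suppose that (8) holds and $|\tilde U|^2\le2$ at its start. Since $|\tilde U|$ never decreases, $|L_k|^2\le2$ for all readings so far. By Lemma 2 and the two trimmings, $\|\mathcal A\|^2\le p/m$ and the hypotheses of Lemma 8 hold. We use the notation of that lemma, with $f$ the fit of $z_0$ and $v=V$.

*a) Bounding $G$.* By (1), $\|S'(\mathcal A)\|\le\gamma\le1$. Also $\|\tilde UV^\top\|_*\le2^{3/2}\ell H^{1/2}$. Lemma 1 shows that, outside an event of probability $e^{-\ell}$,
$$|\mathcal A(\tilde UV^\top)-f|^2\le8\sigma\ell^{1/2}\cdot2^{3/2}\ell H^{1/2}\le23\ell^3 . \tag{9}$$
Consequently $|G|^2\le23\ell^3d/m\le d\tau^2$.

*b) Bounding $\rho$.* Let $Z$ consist of all readings up to and including the current $z_0$. Then $\mathcal A$, $\Pi$, $\tilde U$ and $f$ are functions of $Z$. If $\pi$ is the density of $V$, the joint density of $(V,Z)$ is
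$$h(v,z)\propto\pi(v)\prod_k\exp\{-|z^{(k)}-L_kv|^2/(2\sigma^2)\}.$$
Define $F=t\Psi$ for histories with $|\tilde U|^2\le2$, and $F=0$ for the others. Lemma 8 and (7) give $|\nabla_vF|\le3\ell^{-5}\le1/2$, so Lemma 7 applies.

For normal entries, $\ln\pi(V)-\ln\pi(V+F)\le|\Xi||F|+|F|^2/2$. For Laplace entries, this difference is at most $H^{1/2}|F|$. In either case, (8) yields
$$\begin{aligned}\ln\frac{h(V,Z)}{h(V+F,Z)}&\le\ell H^{1/2}|F|+\frac{|F|^2}2+\sum_k\left(\frac{|L_k^*g^{(k)}||F|}\sigma+\frac{|L_k|^2|F|^2}{2\sigma^2}\right)\\&\le10\,\ell H^{1/2}|F|+H|F|^2,\end{aligned}$$
because the sum has at most $3\ell^2$ terms and $\sigma^2=\ell^3/H$. Thus, outside an event of probability $e^{-\ell}$, Lemmas 7 and 8 give
$$t(\rho^2-3\gamma^{1/2}\rho)\le\ell+\tfrac14+10\,\ell H^{1/2}t\tau\rho+Ht^2\tau^2\rho^2 .$$
Dividing by $t$ and using (7), we get $\rho^2/2\le2\kappa^2\ell^{-4}+11\kappa\ell^{-2}\rho$. Hence
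$$\rho\le23\kappa\ell^{-2}. \tag{10}$$

*c) Bounding the noise in $Y$.* We have $G_k=G+N_k$ for $k=1,2$. Given $(V,Z)$, the matrices $N_1,N_2$ are independent copies of $N=\sigma\sum_ig_i\Pi A_i$. For fixed matrices $K$ and $L$, (1) and $S\preceq I$ imply
$$\mathrm E|NK|^2\le\sigma^2\gamma|K|^2,\qquad\mathrm E|N^\top L|^2\le\sigma^2|\Pi L|^2,\qquad\mathrm E|L^\top NK|^2\le\sigma^2\frac dm|L|^2|K|^2 .$$

Put $T=\tau^{-2}\Omega W$, so that $|T|\le\rho/\tau^2$ and $|G^\top T|\le\rho/\tau$. By (7), $\sigma(\ell\gamma)^{1/2}\le\tau$. Apply (3) once to each product below that contains one noise matrix. Apply it twice to each product that contains two, first for $N_2$ and then for $N_1$. Outside an event of probability $8e^{-\ell}$, this gives
$$|N_1G^\top T|\le2\rho,\qquad|GN_2^\top T|\le2\rho,\qquad|N_1N_2^\top T|\le4\rho, \tag{11}$$
$$|N_1G^\top|\le2d^{1/2}\tau^2,\qquad|GN_2^\top|\le2d^{1/2}\tau^2,\qquad|N_1N_2^\top|\le4d^{1/2}\tau^2 . \tag{12}$$

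*d) Bounding $\Pi_0W$.* The matrix $Y-GG^\top$ has rank at most $d$. Part a) and (12) therefore give $\|Y\|_*\le9d\tau^2$. By the definition of $\Pi_0$,
$$\|\Pi_0Y\|\le\frac{\|Y\|_*}{\lfloor d/2\rfloor+1}\le18\tau^2 .$$
The definition of $\Omega$ gives
$$W=\Omega W+GG^\top T=\Omega W+YT-(Y-GG^\top)T.$$
Using (10) and (11),
$$|\Pi_0W|\le\rho+18\rho+8\rho\le621\kappa\ell^{-2}\le\ell^{-2}/2 .$$
Hence (6) is at most $\ell^{-2}$.

The events excluded in a)–c) have probability at most $10e^{-\ell}$ per step. Induction over the steps and a union bound complete the proof. □

**Proof of Theorem 4.** Since $\mathcal X(\hat B)$ is the projection of $\hat\theta$ onto a subspace containing $\theta$,
$$n\|\hat B-B^0\|_n^2\le|\hat\theta-\theta|^2\le2|(I-P)(y''-\theta)|^2+2|s_*^{1/2}f-P\theta|^2 .$$

There are $2\ell^2+1$ trimmings, and $y''-\theta$ is independent of $P$. Therefore
$$\mathrm E|(I-P)(y''-\theta)|^2\le2(2\ell^2+1)m\le C(\ell^{11}H+\ell^{22}p^2).$$

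By Lemmas 1–3, the bound (9) holds for the last reading outside an event of probability $(H+14\ell^2)e^{-\ell}$. In that case
$$|s_*^{1/2}f-P\theta|^2\le23\ell^3s_*=184\,\ell^2H.$$
On the exceptional event, $|f|\le|z|$ gives
$$|s_*^{1/2}f-P\theta|\le2n^{1/2}M|V|+8^{1/2}\ell|g|.$$
By Cauchy–Schwarz, this event contributes at most $Cn(M^2H+\ell^2)(H+\ell^2)^{1/2}e^{-\ell/2}$ to the expectation. The choice of $\ell$ makes this at most $C$. □

**Proof of Corollary 5.** Split $y$ into two copies of variance 2. Apply Theorem 4 to the first, rescaled to unit variance, with $H=2^j$ for $0\le j\le\lceil\log_2\bar H\rceil$. This gives $k=O(\ln2\bar H)$ fitted vectors. Select the one closest to the second copy.

Let $a$ be the distance from the selected vector to $\theta$. Let $a_*$ be the same distance for the run with $H_0\le H<2H_0$. The selection rule implies
$$a^2\le a_*^2+2^{3/2}\zeta(a+a_*),$$
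where, given the fitted vectors, $\zeta$ is a maximum of at most $k$ absolute values of standard normal variables. Hence $a\le a_*+2^{3/2}\zeta$ and $\mathrm Ea^2\le2\mathrm Ea_*^2+16k$. □

**Proof of Theorem 6.** For a design $\mathcal A$ and a number $w>0$, define
$$K_1=I/H+S(\mathcal A)/w,\qquad K_2=I/H+S'(\mathcal A)/w,\qquad\mathcal A_w(B)=\mathcal A(K_1^{-1/2}BK_2^{-1/2}).$$
Since $K_j^{-1}\preceq HI$, Lemma 1 applies to $\mathcal A_w$ with $v^2=Hw$. The true coefficient becomes $K_1^{1/2}UV^\top K_2^{1/2}$. Because $\mathrm E|U|^2,\mathrm E|V|^2\le H$, its expected nuclear norm is at most 2 provided that
$$\mathrm E\operatorname{tr}\{U^\top S(\mathcal A)U\}\le w,\qquad\mathrm E\operatorname{tr}\{V^\top S'(\mathcal A)V\}\le w. \tag{13}$$
This remains true when $\mathcal A$ is random and depends on $(U,V)$. As in the proof of Theorem 4, the exceptional events of Lemma 1 contribute at most $C$ to each expectation below.

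Condition (13) holds for $\mathcal X$ with $w=\max(2Rn,\ell H)$. Put
$$b=(\ell Hw)^{1/2},\qquad\sigma=3\{b/(\ell H)\}^{1/3}\ge3,\qquad\lambda=4\sigma b.$$
Split $y$ into three copies of variance 3. Add noise to the first to obtain $z_0\sim\mathcal N(\theta,\sigma^2I/2)$.

Let $r$ be the projection of Lemma 1 for $\mathcal X_w$. With $\zeta$ standard normal, set
$$\bar r(x)=\mathrm E_\zeta\,r(x+2^{-1/2}\sigma\zeta),\qquad\mathcal W=\nabla\bar r(z_0).$$
A projection onto a closed convex set is the 1-Lipschitz gradient of a convex function. Hence $\mathcal W$ is symmetric and $0\preceq\mathcal W\preceq I$.

*a) Bounding $\operatorname{tr}(I-\mathcal W)$.* Write $z=z_0+2^{-1/2}\sigma\zeta=\theta+\sigma g$. Stein's identity [15] and Lemma 1 give
$$\mathrm E\operatorname{tr}(I-\mathcal W)=\sigma^{-2}\,\mathrm E\langle\sigma g,z-r(z)-\theta\rangle\le4\lambda/\sigma^2+C .$$

*b) Bounding $\mathcal W$ along the margins.* Let $J$ be the linear map $V\mapsto\mathcal X(UV^\top)$. Put $\xi=V$ in the normal case and $\xi=\operatorname{sign}(V)$ in the Laplace case. The entries of $\xi$ are independent and centered with unit variance. Integrating by parts in $V$ and using $\bar r(z_0)\in\mathcal K$,
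$$\mathrm E\operatorname{tr}(J^*\mathcal WJ)=\mathrm E\langle\mathcal X(U\xi^\top),\bar r(z_0)\rangle\le\lambda\,\mathrm E\big(|K_1^{1/2}U||K_2^{1/2}\xi|\big)\le2\lambda .$$
The same bound holds with the roles of $U$ and $V$ exchanged.

*c) Computing a projector.* We have
$$\mathcal W=2^{1/2}\sigma^{-1}\,\mathrm E_\zeta\big[\{r(z_0+2^{-1/2}\sigma\zeta)-r(z_0)\}\zeta^\top\big],$$
and the scaled integrand has Frobenius norm at most $|\zeta|^2$. Average polynomially many samples, and project the average onto the symmetric matrices between $0$ and $I$. This yields $\hat{\mathcal W}$ whose conditional mean Frobenius error is at most $1/(n+w)$.

Let $P$ project onto the eigenvectors of $\hat{\mathcal W}$ with eigenvalue at least $1/2$. Then $P\preceq2\hat{\mathcal W}$ and $I-P\preceq2(I-\hat{\mathcal W})$. By a),
$$\mathrm E\operatorname{rank}(I-P)\le C(b/\sigma+1).$$
Since $\operatorname{tr}(J^*PJ)=\operatorname{tr}\{U^\top S(P\mathcal X)U\}$, part b) shows that $P\mathcal X$ satisfies (13) with $5\lambda$ in place of $w$.

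*d) The final estimate.* Estimate $(I-P)\theta$ by applying $I-P$ to the second copy. Estimate $P\theta$ by the fit of Lemma 1 for $(P\mathcal X)_{5\lambda}$. For this fit, use the third copy multiplied by $P$, with independent noise of variance 3 added on the kernel of $P$.

The sum $\hat\theta$ of the two estimates satisfies
$$\mathrm E|\hat\theta-\theta|^2\le C\{b/\sigma+(\ell H\sigma b)^{1/2}+1\}\le C(\ell H)^{2/3}w^{1/3}.$$
Let $\hat B$ minimize $|\mathcal X(B)-\hat\theta|$. Substituting the values of $H$ and $w$ and dividing by $n$ proves the theorem. □

## References

[1] R.-D. Buhai, J. Ding, S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, arXiv:2402.14103.

[2] T.T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, Ann. Statist. 46 (2018) 60–89.

[3] G. Chandrasekaran, R. Meka, K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv preprint (2025).

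[4] R. Foygel, R. Salakhutdinov, O. Shamir, N. Srebro, Learning with the weighted trace-norm under arbitrary sampling distributions, Advances in Neural Information Processing Systems (2011).

[5] R. Guhaniyogi, Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors, J. Multivariate Anal. 160 (2017) 157–168.

[6] R. Guhaniyogi, S. Qamar, D.B. Dunson, Bayesian tensor regression, arXiv:1509.06490.

[7] J.-T. Hsieh, P.K. Kothari, Algorithmic thresholds for refuting random polynomial systems, arXiv:2110.08677.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, IEEE Symposium on Foundations of Computer Science (2021).

[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps, Conference on Learning Theory (2024).

[10] M. Law, Y. Ritov, R. Zhang, Z. Zhu, Rank-constrained least-squares: Prediction and inference, arXiv:2111.14287.

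[11] J. Leiner, B. Duan, L. Wasserman, A. Ramdas, Data fission: Splitting a single data point, J. Amer. Statist. Assoc. 120 (2025).

[12] S. Negahban, M.J. Wainwright, Estimation of (near) low-rank matrices with noise and high-dimensional scaling, Ann. Statist. 39 (2011) 1069–1097.

[13] R. Ramer, On nonlinear transformations of Gaussian measures, J. Funct. Anal. 15 (1974) 166–187.

[14] A. Rohde, A.B. Tsybakov, Estimation of high-dimensional low-rank matrices, Ann. Statist. 39 (2011) 887–930.

[15] C.M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[16] T. Suzuki, Convergence rate of Bayesian tensor estimator and its minimax optimality, Proceedings of the 32nd International Conference on Machine Learning (2015) 1273–1282.

[17] N. Tripuraneni, C. Jin, M.I. Jordan, Provable meta-learning of linear representations, Proceedings of the 38th International Conference on Machine Learning (2021).

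[18] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.

[19] Y. Zhang, M.J. Wainwright, M.I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, arXiv:1402.1918.
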